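# The Order of the Best Guaranteed Efficiency of h-Tests of Uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformity of $N$ cell probabilities is tested from $n\ge N$ observations by an $h$-test, which rejects for large values of $\sum h(\eta_i)$, where $\eta_i$ are the cell frequencies. The function $h$ is arbitrary and may depend on $n$ and $N$, but not on the level or the alternative. Its guaranteed efficiency is the largest fraction $m/n$ such that it reaches a fixed power $\beta>1/2$ whenever some permutation invariant test, with the same cells and the same level $\alpha\le1/2$, does so with $m$ observations. We prove that over all alternatives the best guaranteed efficiency has exact order $(\log N/N)^{1/6}$. Now let $N\to\infty$ and $n/N\to\infty$, and let the ratio of the maximal to the root mean square deviation from uniformity be at most a fixed $A\ge3$. Then the best order is $(\log A/A^2)^{1/4}$. The log-likelihood ratio test has order $(\log A/A^2)^{1/2}$, and the chi-squared test has at most that order. An explicit $h$ attains the optimal orders. Combining two $h$-tests reduces the loss to a squared logarithm at most.

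**Keywords.** Intermediate efficiency, chi-square statistic, log-likelihood ratio statistic, lower bound, multinomial distribution.

**MSC (2020):** 62G10, 62G20, 60F10

## 1. Introduction

Let $n$ observations on $[0,1]$ be grouped into $N$ intervals of equal length, with frequencies $\eta_1,\dots,\eta_N$, and put $\lambda=n/N$. The usual tests of uniformity reject for large values of

$$S^h=\sum_{i=1}^N h(\eta_i)\tag{1.1}$$

and are called $h$-tests. The main examples are the chi-squared and log-likelihood ratio (LR) statistics

$$\chi_N^2=\lambda^{-1}\sum(\eta_i-\lambda)^2,\qquad \Lambda_N=2\sum\eta_i\log(\eta_i/\lambda).$$

When $N\to\infty$, these tests are compared against densities

$$f_n=1+\delta(n)l_n,\qquad \int_0^1 l_n=0,\quad \|l_n\|_2=1,\quad \sup_n\|l_n\|_\infty<\infty.\tag{1.2}$$

The sequences with $\delta(n)\to0$ and $n\lambda\delta^4(n)\to\infty$ form the intermediate family $\Im_{alt}$.

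The chi-squared test is the best regular $h$-test in Pitman's sense, see Holst (1972). It loses to the LR test in Bahadur's sense, see Quine and Robinson (1985). The range in between was studied by Ivchenko and Mirakhmedov (1995), and then by Mirakhmedov (2016), who used the sample size efficiency of Inglot (1999) and asked how far from the hypothesis the chi-squared test keeps its lead. For $\lambda\to\infty$ his results favour the LR test. Its slope is $n\lambda\delta^4(n)/4$ throughout $\delta(n)=o(\lambda^{-1/2})$, a value which the chi-squared test in general retains only on part of this range. Mirakhmedov (2022) compared further pairs of $h$-tests within the same range, under moment and large deviation conditions.

This suggests a question about the whole class (1.1). Can some $h$ keep the lead, at least up to a constant factor, on all of $\Im_{alt}$? If not, how much can a better $h$ gain over $\chi_N^2$ and $\Lambda_N$?

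For $\lambda\to\infty$ we show that no $h$ keeps the lead. The failure occurs at $\delta(n)\asymp\lambda^{-1/2}$, where the results just quoted stop. We then find the exact order of the unavoidable loss in sample size. The lower bound uses no moment, growth or convexity condition on $h$. It needs only that the same $h$ is used at two different levels, as it is whenever $S^h$ is reported through a p-value.

The closest work is by Blanc, Canonne and Waingarten (2025). Their benchmark is the best test that knows the alternative up to a permutation, at constant error probabilities. They show that the chi-squared test can lose a polynomial factor, and they construct a test with polylogarithmic loss from polynomially many count statistics. Our lower bound covers every statistic (1.1), and our upper bounds are uniform in the level. Diakonikolas et al. (2018) and Gupta and Price (2022) obtained sharp results for particular $h$-tests against the worst alternative at a given total variation distance. That criterion does not detect the loss studied here. Kock and Preinerstorfer (2021) compared $p$-norm tests in a Gaussian model, in terms of consistency at a fixed level.

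Section 2 states the results and Section 3 proves them. The facts quoted from the literature are listed in the Appendix. Throughout, $n\ge N\ge2$ and $\beta\in(1/2,1)$ is fixed. The letters $c,C$ denote positive constants which depend only on $\beta$ and may change from line to line.

## 2. The results

We write $P_p$ for probability when the vector of cell probabilities is $p$, and $P_0$ when it is uniform. For $3\le A<\infty$ let

$$\mathcal P_A=\Big\{p:\ \max_i(Np_i-1)^2\le A^2N^{-1}\sum_i(Np_i-1)^2\Big\}.$$

These vectors correspond to the densities (1.2) which are constant on cells and have $\|l_n\|_\infty\le A$. Let $\mathcal P_\infty$ be the set of all $p$. It equals $\mathcal P_A$ when $A\ge\sqrt N$.

The $h$-test of level $\alpha$ rejects when $S^h>x$, where $x$ is the smallest number with $P_0\{S^h>x\}\le\alpha$. Call a test *invariant* if it is a possibly randomized function of the frequencies which does not change when the cells are permuted.

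**Definition.** A family of tests on $n$ observations, one for each level $\alpha\le1/2$, *matches* the sample size $m$ on $\mathcal P_A$ if the following holds for all $p\in\mathcal P_A$ and $\alpha\le1/2$. If some invariant test of level $\alpha$ on $m$ observations has power at least $\beta$ at $p$, then so does the level $\alpha$ test of the family. The *guaranteed efficiency* $e_A$ is the largest $m/n$ such that $m\le n$ is matched.

Observations can be discarded, so every sample size below a matched one is matched. The size $m=1$ is always matched, since then the power of an invariant test equals its size. Put

$$K(A,N)=\min\Big\{\Big(\frac{A^2}{\log A}\Big)^{1/4},\ \Big(\frac N{\log N}\Big)^{1/6}\Big\},$$

with the first term omitted when $A=\infty$.

**Theorem 2.1.** Let $A=\infty$, or let $3\le A\le\lambda$. Then every function $h:\{0,\dots,n\}\to\mathbb R$ satisfies

$$e_A(S^h)\le C/K(A,N).$$

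**Corollary 2.1.** Let $N\to\infty$ and $\lambda\to\infty$. For every $r_0>0$ and every sequence $h_n$ there are alternatives in $\Im_{alt}$ with $\delta(n)\asymp\lambda^{-1/2}$, and levels with $\log(1/\alpha_n)\asymp N$, with the following property. For large $n$ the $h_n$-test on $n$ observations has power less than $\beta$, while another $h$-test on at most $r_0n$ observations has power at least $\beta$.

To describe an optimal $h$, set $D_\nu(u)=u\log(u/\nu)-u+\nu$ and $D=D_\lambda$, so that $\Lambda_N=2\sum D(\eta_i)$. For $K\ge1$ define

$$h_K(u)=\int_0^{D(u)}w(y)\,dy,\qquad w(y)=\min\{1,\ K^{-2}(1+y)^4\}.\tag{2.1}$$

The choice $K=1$ gives the LR test. For large $K$, cells with ordinary deviations get weight about $K^{-2}$, and cells with very large deviations keep their full weight.

**Theorem 2.2.** Let $3\le A\le\infty$ and $K=K(A,N)$. Then $e_A(S^{h_K})\ge c/K$.

In particular, for all $n\ge N\ge2$,

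$$\sup_h e_\infty(S^h)\asymp\Big(\frac{\log N}{N}\Big)^{1/6}.$$

**Theorem 2.3.** Fix $3\le A<\infty$, put $\kappa=\sqrt{\log A}/A$, and let $N\to\infty$ and $\lambda\to\infty$. For all large $n$,

$$e_A(\chi_N^2)\le C\kappa,\qquad c\kappa\le e_A(\Lambda_N)\le C\kappa,\qquad c\sqrt\kappa\le\sup_h e_A(S^h)\le C\sqrt\kappa.$$

So a change of $h$ can raise the guaranteed efficiency of the LR test to its square root, and no further.

The last theorem shows that the polynomial loss comes from using a single sum. For a sample with mean frequency $\nu$ put

$$U_T=\sum_i D_\nu(\eta_i)\,\mathbf 1\{D_\nu(\eta_i)\ge T\}.$$

**Theorem 2.4.** Let $3\le A<\infty$ and $T=a\log A$, where $a=a(\beta)$ is a large constant. Reject at level $\alpha$ if either $\Lambda_N$ or $U_T$ rejects at level $\alpha/2$. This family has $e_A\ge c/\log^2A$. With $A=\max(3,\sqrt N)$ it has $e_\infty\ge c/\log^2N$.

**Remark 2.1.** Both tests in the Definition use the same $N$ cells, whereas in Mirakhmedov (2016, 2022) the number of cells follows the sample size. We determine orders, not constants. Theorem 2.1 makes no claim about tests in which $h$ is chosen anew for each level, or about finite $A>\lambda$.

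**Remark 2.2.** Theorem 2.1 is proved by exchanging blocks of cells between several samples, which preserves the total of their values of $S^h$. This is a probabilistic form of the asummability property of threshold functions, see Elgot (1961). The statistic (2.1) is related to the power enhancement of Fan, Liao and Yao (2015), who add a screening term to a quadratic statistic. The plain and truncated second moment methods used below are standard, see Ingster and Suslina (2003).

## 3. Proofs

Put $b=\beta-1/2$. Levels are written $\alpha=e^{-L}$ with $L\ge\log2$. For a vector $p$ set

$$\mu_i=np_i,\qquad \theta_i=(\mu_i-\lambda)/\sqrt\lambda,\qquad d_i=D(\mu_i).$$

Taylor's formula gives $D_\nu(\nu+t)=t^2\int_0^1(1-s)(\nu+st)^{-1}ds$. Hence

$$\frac{(u-\nu)^2}{2\max(u,\nu)}\le D_\nu(u)\le\frac{(u-\nu)^2}{\nu},\qquad D_\nu(\nu+t/2)\ge\tfrac18D_\nu(\nu+t).\tag{3.1}$$

Since $\lambda\ge1$, it also follows that $d_i\ge D_1(1+|\theta_i|)$ and

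$$d_i\le\theta_i^2\le2\big(1+|\theta_i|/\sqrt\lambda\big)d_i,\qquad |\theta_i|\le1+4d_i,\qquad \theta_i^2\le8d_i(1+d_i).\tag{3.2}$$

Write KL for the Kullback–Leibler divergence. Since $x\log x\ge-1$,

$$E_Q(\log dQ/dP)^+\le \mathrm{KL}(Q\|P)+1.\tag{3.3}$$

If $h\ge0$ first decreases to zero and then increases, write $h=h_-+h_+$ for its two monotone parts. Assertion A1 and the Cauchy–Schwarz inequality give, for $s\ge0$,

$$Ee^{sS^h}\le\prod_i\big(Ee^{2sh_+(\eta_i)}Ee^{2sh_-(\eta_i)}\big)^{1/2},\qquad \mathrm{Var}\,S^h\le2\sum_i\big(\mathrm{Var}\,h_+(\eta_i)+\mathrm{Var}\,h_-(\eta_i)\big).\tag{3.4}$$

**Lemma 3.1.** For real $a_1,\dots,a_N$ and a uniform random permutation $\sigma$,

$$\log E\exp\sum_i a_ia_{\sigma(i)}\le\frac1N\Big(\sum a_i\Big)^2+\frac1N\Big(\sum a_i^2e^{a_i^2}\Big)^2.\tag{3.5}$$

Consequently every invariant critical region $R$ on $n$ observations satisfies

$$P_p(R)^2\le P_0(R)\exp\Big\{\frac1N\Big(\sum\theta_i^2e^{\theta_i^2}\Big)^2\Big\}.\tag{3.6}$$

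**Proof.** Separate the terms with $a_i\ge0$ from the others by Cauchy–Schwarz, and apply Assertion A1 to each group. The left side of (3.5) is then at most $\frac12\sum_i\log(N^{-1}\sum_je^{2a_ia_j})$. Now use

$$e^{2a_ia_j}\le1+2a_ia_j+2a_i^2a_j^2e^{a_i^2+a_j^2}.$$

For (3.6), average $P_p$ over permutations of the cells, which does not change $P_p(R)$. The likelihood ratio of the average has null second moment $E(1+n^{-1}\sum\theta_i\theta_{\sigma(i)})^n\le E\exp\sum\theta_i\theta_{\sigma(i)}$. Apply Cauchy–Schwarz and (3.5), noting that $\sum\theta_i=0$. ∎

**Lemma 3.2.** Consider $m$ observations, with $\nu=m/N>0$ and cell means $\nu_i=mp_i$. Let $J$ be a set of cells on which

$$D_\nu(\nu_i)\ge8T,\qquad (\nu_i-\nu)^2\ge8\nu_i/(1-\beta).$$

If $H=\sum_JD_\nu(\nu_i)\ge300(L+Ne^{-T/2})$, then the $U_T$-test of level $e^{-L}$ has power at least $\beta$ at $p$.

**Proof.** By (3.4) and Assertion A2, $E_0e^{U_T/4}\le(1+4e^{-T/2})^N$. So the critical value is at most $4L+16Ne^{-T/2}$.

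Call $i\in J$ bad if $|\eta_i-\nu_i|>|\nu_i-\nu|/2$. By Chebyshev's inequality this has probability at most $(1-\beta)/2$. By Markov's inequality, with probability at least $\beta$ the bad cells carry at most half of the sum $H$. Every other cell of $J$ has $D_\nu(\eta_i)\ge D_\nu(\nu_i)/8\ge T$ by (3.1). In that case $U_T\ge H/16$, which exceeds the critical value. ∎

We now construct the alternatives for Theorem 2.1. Let $k\ge4$ be an integer and $k'=\lceil2k/b\rceil$. Divide the cells into blocks $B_1,\dots,B_k$ of size $2\lfloor N/(8k)\rfloor$, blocks $I_1,\dots,I_{k'}$ of size $\lfloor N/(4k')\rfloor$, and a remainder $B_0$, which has at least $N/2$ cells. The phrase "$\theta=\pm x$ on a set" means that the two signs are taken equally often, with one zero if the set has odd size.

Fix a pattern of $|I_1|$ nonnegative cell means with sum $\lambda|I_1|$, and let $G$ be the sum of $D$ over this pattern. Define:

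- $q$, with $\theta=\pm1/2$ on each of $B_1,\dots,B_k$, and $\theta=0$ elsewhere;
- $p^{(j)}$ for $j\le k'$, with the fixed pattern on $I_j$, with $\theta=\pm k^{-1/2}$ on $B_0$ (the same for all $j$), and $\theta=0$ elsewhere.

**Lemma 3.3.** There is $C_1=C_1(\beta)\ge1$ with the following property. Suppose that

$$N/k^2\ge C_1\log k,\qquad L_1=4N/k^2,\qquad L_2\ge C_1k(G+1).\tag{3.7}$$

Then no $h$-test has both power at least $\beta$ at $p^{(1)}$ at level $e^{-L_1}$ and power at least $\beta$ at $q$ at level $e^{-L_2}$.

**Proof.** Suppose that the regions $R_1=\{S^h>x_1\}$ and $R_2=\{S^h>x_2\}$ have these properties. By symmetry $P_{p^{(j)}}(R_1)\ge\beta$ for all $j$.

For $j\le k$, let $q^{(j)}$ agree with $q$ on $B_j$ and with $p^{(1)}$ on $B_0$, and have $\theta=0$ elsewhere. For this vector $\sum\theta_i^2e^{\theta_i^2}\le\frac{17}{16}e^{1/4}N/k\le\sqrt2N/k$. So (3.6) gives

$$P_{q^{(j)}}(R_1)\le e^{-N/k^2}.$$

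*Choice of block totals.* Let $Z$ be the vector of block totals. It has the same law under $P_0$ and under all these alternatives. Given $Z$, the blocks are independent multinomial vectors. We claim that some value $z$ of $Z$ satisfies:

(a) $P_q(R_2\mid z)\ge b$, and $P_{p^{(j)}}(R_1\mid z)\ge b/2$ for at least $k$ indices $j$;

(b) $\sum_{j\le k}P_{q^{(j)}}(R_1\mid z)\le4b^{-1}ke^{-N/k^2}$;

(c) $P_0(R_2\mid z)\le4b^{-1}e^{-L_2}$;

(d) the total of each $I_j$ is at most $2\lambda|I_j|$.

Indeed, the variable

$$P_q(R_2\mid Z)+\frac1{k'}\sum_{j\le k'}P_{p^{(j)}}(R_1\mid Z)$$

is at most 2 and has mean at least $1+2b$. So it is at least $1+b$ with probability at least $b$. On that event both of its terms are at least $b$, which implies (a). Each of (b) and (c) fails with probability at most $b/4$, by Markov's inequality. By Chebyshev's inequality, (d) fails with probability at most $k'/(\lambda|I_1|)\le Ck^2/N\le b/4$. This proves the claim. Renumber the blocks $I_j$ so that (a) holds for $j=1,\dots,k$.

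*The exchange.* Draw independent frequency vectors

$$X_j\sim P_{p^{(j)}}(\,\cdot\mid z,R_1),\quad j\le k,\qquad Y\sim P_q(\,\cdot\mid z,R_2).$$

For each $j$, exchange the coordinates in $B_j\cup I_j$ between $X_j$ and $Y$. The resulting vectors $X_j'$ and $Y'$ still have block totals $z$, and

$$\sum_jS^h(X_j')+S^h(Y')=\sum_jS^h(X_j)+S^h(Y)>kx_1+x_2.$$

Therefore, with probability one,

$$Y'\in R_2\quad\text{or}\quad X_j'\in R_1\text{ for some }j.\tag{3.8}$$

Without the conditioning on $R_1$ and $R_2$, the law of $X_j'$ would be $P_{q^{(j)}}(\cdot\mid z)$. Since $X_j'$ depends only on $X_j$ and $Y$, the conditioning multiplies probabilities by at most $2/b^2$. By (b) and (3.7),

$$\sum_jP\{X_j'\in R_1\}\le8b^{-3}ke^{-N/k^2}\le1/4.$$

Similarly, the law of $Y'$ is at most $(2/b)^{k+1}Q$. Here $Q$ is the conditional law, given $z$, with the fixed pattern on $I_1,\dots,I_k$ and $\theta=0$ elsewhere. Its density with respect to $P_0(\cdot\mid z)$ is $\exp\sum_{j\le k}\ell_j$, where $\ell_j$ is the log-likelihood ratio of the block $I_j$.

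Each observation in $I_j$ contributes divergence $G/(\lambda|I_j|)$, so (d) gives $E_Q\ell_j\le2G$. Since $\ell_j(Y')=\ell_j(X_j)$, (3.3) and (a) give $E\ell_j^+(Y')\le2(2G+1)/b$. Put $x=8k(2G+1)/b$. By Markov's inequality, (c) and (3.7),

$$P\{Y'\in R_2\}\le P\Big\{\sum\ell_j(Y')>x\Big\}+(2/b)^{k+1}e^xP_0(R_2\mid z)\le\frac14+\frac14$$

if $C_1$ is large. So the event (3.8) has probability at most $3/4$, a contradiction. ∎

**Proof of Theorem 2.1.** Let $K=K(A,N)$. We choose, in this order, large constants $a_1,a_2$ and a small constant $a_3$, all depending only on $\beta$. Put

$$k=\lfloor a_3K^3\rfloor,\qquad r=(a_2/k)^{1/3},\qquad m=\lceil rn\rceil.$$

Since $e_A\le1$, we may assume that $k$ exceeds any given constant. In particular $r<1$. From $K^6\le N/\log N$ we get $N/k^2\ge a_3^{-2}\log N$, so the first condition in (3.7) holds.

*The pattern.* Define $t>0$ and $M$ by

$$rD(\lambda+t)=a_1\log k,\qquad M=\lceil N/(k^2\log k)\rceil.$$

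Give $M$ cells of the block the mean $\lambda+t$, and the others the mean $\lambda-y$, where $y=Mt/(|I_1|-M)$. If $t>\lambda$, then (3.1) gives

$$t\le4D(\lambda+t)\le Ck^{1/3}\log k\le k-1.\tag{3.9}$$

So $t\le k\lambda$ in all cases. Also $M/|I_1|\le C/(k\log k)$. Hence $y\le t/k\le\lambda$, and the pattern is nonnegative. By (3.1), the lowered cells contribute to $G$ at most $Mty/\lambda\le Mt^2/(k\lambda)\le4MD(\lambda+t)$. Therefore

$$G+1\le11a_1N/(k^2r).\tag{3.10}$$

*A test against $p^{(1)}$.* Apply Lemma 3.2 with $m$ observations, $T=4\log k$, and $J$ the set of raised cells. On $J$ we have $D_\nu(\nu_i)\ge a_1\log k$. Thus $H\ge a_1N/k^2$, while $L_1+Ne^{-T/2}=5N/k^2$.

Moreover, $(\nu_i-\nu)^2/\nu_i\ge rt^2/(\lambda+t)\ge a_1/2$. For $t\le\lambda$ this follows from (3.1). For $t>\lambda$, (3.9) gives $D(\lambda+t)\le t\log(1+t/\lambda)\le t\log k$, so that $rt\ge a_1$. Hence, for large $a_1$, the $U_T$-test of level $e^{-L_1}$ has power at least $\beta$ at $p^{(1)}$.

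*A test against $q$.* The blocks $B_1,\dots,B_k$ contain at least $N/8$ cells. So $q$ is at total variation distance at least $1/(32\sqrt\lambda)$ from uniformity. By Assertion A3, an $h$-test on $m$ observations has both error probabilities at most $e^{-L_2}$, where $L_2=c_0r^2N$ and $c_0>0$ is absolute. Since $r^3k=a_2$, (3.10) shows that the last condition in (3.7) holds when $c_0a_2\ge11C_1a_1$. Then also $1-e^{-L_2}\ge\beta$.

*Membership in $\mathcal P_A$.* Only $A\le\lambda$ needs checking. Clearly $q\in\mathcal P_3$. From $K^4\le A^2/\log A$ we have

$$k^{1/3}\log k\le Ca_3^{1/3}A,\qquad k^{4/3}\log k\le Ca_3^{4/3}A^2.$$

For small $a_3$, the first bound and (3.9) exclude $t>\lambda$. So $p^{(1)}$ has

$$\max\theta_i^2=t^2/\lambda\le4D(\lambda+t)\le Ck^{1/3}\log k.$$

The block $B_0$ gives $N^{-1}\sum\theta_i^2\ge1/(4k)$. The second bound now shows that $p^{(1)}\in\mathcal P_A$.

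By Lemma 3.3, no $h$-test matches $m$. Thus $e_A(S^h)<r\le C/K$. ∎

**Proof of Corollary 2.1.** Take $A$ fixed and so large that $r<r_0/2$ in the preceding proof, for large $N$. Then $k$ and $r$ are eventually constant. For both $p^{(1)}$ and $q$, the quantity $\lambda\delta^2(n)=N^{-1}\sum\theta_i^2$ is bounded away from 0 and $\infty$. Also $L_1,L_2\asymp N$. For each $n$, choose the alternative and level at which the $h_n$-test fails, and take the corresponding step density. ∎

The remaining proofs compare a sufficient condition for the power of the $h_K$-test with a necessary condition for the power of any invariant test.

**Lemma 3.4.** Let $K\ge1$, $\epsilon=K^{-2}$ and $\Delta=\sum_iw(d_i)d_i$. There is $C_2=C_2(\beta)$ such that the $h_K$-test of level $e^{-L}$ has power at least $\beta$ at $p$ whenever

$$\Delta\ge C_2\big(L+\epsilon\sqrt{NL}\big).\tag{3.11}$$

**Proof.** Write $h=h_K$ and $S=S^h$.

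*Critical value.* We have $h\le\min\{D,\epsilon(1+D)^5\}$. By Assertion A2, $E_0h^2(\eta_1)e^{h(\eta_1)/2}\le C\epsilon^2$. Hence (3.4) gives $E_0e^{s(S-E_0S)}\le e^{CN\epsilon^2s^2}$ for $0\le s\le1/4$. The critical value is therefore at most $E_0S+C(L+\epsilon\sqrt{NL})$.

*Mean.* Let $\eta\sim Bi(n,\mu/n)$, and let $d,\theta$ correspond to $\mu$. Put

$$g(\mu)=Eh(\eta),\qquad \psi(\mu)=g(\mu)-g(\lambda)-g'(\lambda)(\mu-\lambda).$$

Then $E_pS-E_0S=\sum\psi(\mu_i)$. We show that $\psi(\mu)\ge cw(d)d$.

The function $h$ is convex, and $w(sd)\ge s^4w(d)$ for $0\le s\le1$. So $g(\mu)\ge h(\mu)\ge w(d)d/5$. Also $g(\lambda)\le C\epsilon$ and

$$|g'(\lambda)|=|\mathrm{Cov}_0(h(\eta_1),\eta_1)|/\mathrm{Var}_0\,\eta_1\le C\epsilon/\sqrt\lambda.$$

Thus $\psi(\mu)\ge w(d)d/5-C\epsilon(1+|\theta|)$. Now $w\ge\epsilon$, and $d\ge D_1(1+|\theta|)$, which grows faster than linearly in $|\theta|$. Hence $\psi(\mu)\ge w(d)d/10$ when $d$ exceeds an absolute constant $d_0$.

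Next, $h-\epsilon D$ is convex, so $h(u+2)-2h(u+1)+h(u)\ge\epsilon/(u+2)$. The derivative $g''(\mu)$ is $1-1/n$ times the mean of this second difference under $Bi(n-2,\mu/n)$. By Jensen's inequality, $g''(\mu)\ge\epsilon/(2\mu+4)$. If $d\le d_0$, then $\mu\le C\lambda$, and so $\psi(\mu)\ge c\epsilon\theta^2\ge cw(d)d$. Altogether $E_pS-E_0S\ge c\Delta$.

*Variance.* For $\mu>0$, the total variation of $D$ between $\mu$ and $\eta$ is at most

$$\zeta=|\eta-\mu|\,|\log(\mu/\lambda)|+D_\mu(\eta).$$

Assertion A2 gives $\|\zeta\|_{10}\le C(1+d)^{3/4}$, by the following estimates.

- If $1\le\mu\le3\lambda$, then $\mu\log^2(\mu/\lambda)\le\theta^2\le6d$.
- If $\mu>3\lambda$, then $d\ge c\mu\log(\mu/\lambda)\ge c\log^2(\mu/\lambda)$, so $\mu\log^2(\mu/\lambda)\le Cd^{3/2}$.
- If $\mu<1$, then $\mu^{1/10}|\log(\mu/\lambda)|\le C+\log\lambda$, while $d\ge(\lambda-1)^2/(2\lambda)$.

Furthermore,

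$$|h_\pm(\eta)-h_\pm(\mu)|\le\zeta\,w(d+\zeta)\le w(d)\,\zeta\,\big(1+\zeta/(1+d)\big)^4.$$

Hence $\mathrm{Var}\,h_\pm(\eta)\le Cw(d)^2(1+d)^{3/2}\le C\{\epsilon^2+(w(d)d)^{3/2}\}$. By (3.4), $\mathrm{Var}_pS\le C(N\epsilon^2+\Delta^{3/2})$. Chebyshev's inequality now gives the lemma for large $C_2$. ∎

**Lemma 3.5.** Suppose that an invariant test on $m$ observations has level $e^{-L}$ and power at least $\beta$ at $p$. Put $\tau=C_3m/n$, where $C_3=C_3(\beta)$ is large. Then for every set $J=\{i:d_i\ge y\}$ with $0\le y\le\infty$,

$$cL\le\tau\sum_{i\in J}d_i+\frac{\tau^2}N\Big(\sum_{i\notin J}\theta_i^2e^{\tau\theta_i^2}\Big)^2.\tag{3.12}$$

**Proof.** Let $\Pi$ be the law of independent Poisson frequencies with means $\tau\mu_i$, and let $\Pi_0$ be the law with all means $\tau\lambda$. Apply the test to a random subsample of size $m$, and accept if there are fewer than $m$ observations. For large $C_3$, this is an invariant test of $\Pi_0$ with level $e^{-L}$ and power at least $1/2+b/2$ under $\Pi$.

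A bar will denote the average over permutations of the cells. If this test has power at least $1/2+b/4$ under a law $\Pi'$, the data processing and Pinsker inequalities give

$$\mathrm{KL}(\overline{\Pi'}\|\Pi_0)\ge\max\{b^2/8,\ L/2-\log2\}\ge cL.\tag{3.13}$$

It remains to bound $\mathrm{KL}(\overline\Pi\|\Pi_0)$. By convexity it is at most $\tau\sum_id_i$. If $|J|>N/2$, this is at most $2\tau\sum_Jd_i$, as required.

Let $|J|\le N/2$. By convexity we may fix the positions of the cells of $J$ and average only over the others. The cells of $J$ contribute $\tau\sum_Jd_i$. The others contribute at most the logarithm of the second moment of their averaged likelihood ratio. This moment is $E\exp(\tau\sum_{i\notin J}\theta_i\theta_{\sigma(i)})$, with $\sigma$ a uniform permutation of the complement of $J$. Apply (3.5) with $a_i=\sqrt\tau\theta_i$. Its first term is at most $8\tau\sum_Jd_i$, because (3.1) and Cauchy–Schwarz give

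$$\Big(\sum_{i\notin J}\theta_i\Big)^2=\Big(\sum_{J}\theta_i\Big)^2\le\frac2\lambda\sum_J(\mu_i+\lambda)\sum_Jd_i\le4N\sum_Jd_i.\qquad∎$$

In the next three proofs, *shrinking* $p$ means replacing it by a convex combination with the uniform vector. This preserves $\mathcal P_A$ and does not increase any $d_i$, so it does not increase $\Delta$. The number $\gamma>0$ is a small constant chosen last, and $c,C$ do not depend on it.

**Proof of Theorem 2.2.** Let $p\in\mathcal P_A$ satisfy the assumption of Lemma 3.5 with $\tau\le\gamma/K$. We show that (3.11) holds. Then every $m\le cn/K$ is matched. Since $m=1$ is also matched, the theorem follows.

Suppose that (3.11) fails. Put

$$J=\{i:d_i\ge\sqrt K-1\},\qquad H=\sum_Jd_i,\qquad V=\sum_{i\notin J}\theta_i^2.$$

On $J$ we have $w(d_i)=1$, so $H\le\Delta$. Outside $J$, (3.2) gives

$$\tau\theta_i^2\le8\gamma\le1,\qquad w(d_i)d_i\ge c\epsilon(\theta_i^2+\theta_i^4).\tag{3.14}$$

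Hence $\Delta\ge c\epsilon(V+V^2/N)$. As $\tau^2\le\gamma^2\epsilon$ and (3.11) fails,

$$\tau^2V^2/N\le C\gamma^2\min\{\Delta,\ \Delta^2/(\epsilon^2N)\}\le C\gamma^2L.\tag{3.15}$$

For small $\gamma$, (3.12) now yields $L\le C\tau H\le C\gamma\Delta/K$. Using the failure of (3.11) again, we obtain in turn

$$\Delta\le C\epsilon\sqrt{NL},\qquad \Delta\le C\gamma NK^{-5}.\tag{3.16}$$

*Case 1: $K^4=A^2/\log A$.* Any cell with $\theta_i^2\le K\log A$ has $|\theta_i|\le CK$, and so $\theta_i^2\le CKd_i$ by (3.2). It also has $e^{\tau\theta_i^2}\le A^\gamma\le CK$, provided $\gamma\le1/4$. Using these bounds when $w(d_i)=1$, and (3.14) otherwise, we see that any such cell satisfies

$$\epsilon\,\theta_i^2e^{\tau\theta_i^2}\le Cw(d_i)d_i.\tag{3.17}$$

If $\max\theta_i^2\le K\log A$, use (3.12) with the empty set. By (3.17) and (3.16), $L\le C\tau^2\Delta^2/(\epsilon^2N)\le C\gamma^2L$, which is impossible.

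Otherwise, shrink $p$ until $\max\theta_i^2=K\log A$. The shrunken vector lies in $\mathcal P_A$, so it has $\sum\theta_i^2\ge NK\log A/A^2=NK^{-3}$. By (3.17), $\Delta\ge cNK^{-5}$. This contradicts (3.16).

*Case 2: $K^6=N/\log N$.* Now (3.16) gives $H\le C\gamma K\log N$, and therefore

$$\log2\le L\le C\tau H\le C\gamma^2\log N.\tag{3.18}$$

In particular, $N$ is as large as we please when $\gamma$ is small. We show that the cells of $J$ are then invisible to an invariant test.

We have $|J|\le C\sqrt K\log N\le N^{1/10}$ and $V\le C\Delta/\epsilon\le C\sqrt{N\log N}$. Let $J'$ consist of the $\lceil N^{2/5}\rceil$ cells outside $J$ with the smallest $|\theta_i|$, and put $W=J\cup J'$. Then

$$\sum_{J'}d_i\le CN^{-3/5}V\le CN^{-1/10}\sqrt{\log N}.$$

In the Poisson model of Lemma 3.5, reset the means on $J'$ to $\tau\lambda$. By Pinsker's inequality the power changes by at most $b/8$.

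Next, average over permutations $\sigma$ of $W$, which leaves the power unchanged. Let $F_\sigma$ be the likelihood ratio on $W$, relative to the null law, when the cells of $J$ occupy $\sigma(J)$. Put $F=E_\sigma F_\sigma\mathbf 1\{F_\sigma\le N^{1/10}\}$. By (3.3) and Markov's inequality,

$$1-E_0F\le10(\tau H+1)/\log N.$$

Two independent placements of $J$ meet with probability at most $|J|^2/|W|\le N^{-1/5}$. Disjoint placements give independent likelihood ratios. Hence $E_0F^2\le1+N^{-1/10}$, and

$$E_0|E_\sigma F_\sigma-1|\le(1-E_0F)+\big(N^{-1/10}+2(1-E_0F)\big)^{1/2}.$$

By (3.18), this is at most $b/8$ for small $\gamma$.

So the test still has power at least $1/2+b/4$ when all the means on $W$ are reset to $\tau\lambda$. Apply (3.13) to this law, and bound the divergence by (3.5) with $a_i=\sqrt\tau\theta_i\mathbf 1\{i\notin W\}$. This gives

$$cL\le\frac\tau N\Big(\sum_W\theta_i\Big)^2+\frac{e^2\tau^2V^2}N.$$

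By (3.2), $\sum_W|\theta_i|\le|W|+4\sum_Wd_i\le CN^{2/5}$. With (3.15) we get $cL\le CN^{-1/5}+C\gamma^2L$, which is impossible for small $\gamma$. ∎

**Proof of Theorem 2.3.** The statement on the supremum follows from Theorems 2.1 and 2.2.

*Upper bounds.* Let $S$ be $\chi_N^2$ or $\Lambda_N$. If the $\theta_i$ are bounded, then

$$S/N-1-N^{-1}\sum\theta_i^2\to0\quad\text{in probability}.\tag{3.19}$$

Indeed, $\xi_i=(\eta_i-\lambda)/\sqrt\lambda$ has mean $\theta_i$, variance $1+o(1)$ and bounded fourth moment. By (3.4), $\mathrm{Var}\sum\xi_i^2=O(N)$. Finally, $|2D(\eta_i)-\xi_i^2|\le|\xi_i|^3/\sqrt\lambda$.

Let $a$ be a large constant and $r=8a\kappa$. We may assume $r<1$. Let $p$ have $\theta=\pm(a\log A/r)^{1/2}$ on $2\lceil N/(2A^2)\rceil$ cells, and $\theta=0$ elsewhere. Then $p\in\mathcal P_A$. By Lemma 3.2 with $T=4\log A$, power $\beta$ at level $e^{-N\kappa^2}$ is reached with $\lceil rn\rceil$ observations.

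Now consider the $S$-test of this level on $n$ observations. At the vector with $\theta=\pm\sqrt\kappa/2$ on all cells, its power tends to zero by (3.6), while $S/N\to1+\kappa/4$ by (3.19). So its critical value is at least $N(1+\kappa/4-o(1))$. Under $p$, however, $S/N\to1+\kappa/8$. Its power at $p$ therefore tends to zero, and $e_A(S)<r$ for large $n$.

*Lower bound for the LR test.* Let $p\in\mathcal P_A$ satisfy the assumption of Lemma 3.5 with $\tau\le\gamma\kappa$. Suppose that (3.11) fails for $K=1$, where $\Delta=\sum d_i$. Taking all cells for $J$ in (3.12) gives $L\le C\tau\Delta$. Hence

$$\Delta\le C\sqrt{NL},\qquad \Delta\le C\tau N.\tag{3.20}$$

For large $n$, (3.2) gives $\theta_i^2\le4d_i$ whenever $\theta_i^2\le\kappa^{-1}\log A$. If all cells obey the latter bound, (3.12) with the empty set gives $L\le C\gamma^2\kappa^2A^{2\gamma}L\le C\gamma^2L$, which is impossible. Otherwise, shrink $p$ until $\max\theta_i^2=\kappa^{-1}\log A$. This gives $\Delta\ge N\kappa/4$, contrary to (3.20). ∎

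**Proof of Theorem 2.4.** Put $J=\{i:d_i\ge8T\}$, $H=\sum_Jd_i$ and $\Delta=\sum_id_i$. We have $(\mu_i-\lambda)^2\ge\mu_i\theta_i^2/(1+|\theta_i|)$ and $\theta_i^2\ge d_i$. So for large $a\ge8$, the cells of $J$ satisfy the conditions of Lemma 3.2 with $m=n$.

Let $p\in\mathcal P_A$ satisfy the assumption of Lemma 3.5 with $\tau\le\gamma/T^2$. Suppose that both tests have power less than $\beta$. Halving the level at most doubles $L$. So (3.20) holds as before, and Lemma 3.2 gives

$$H\le C(L+NA^{-4}).$$

Outside $J$ we have $\theta_i^2\le CTd_i\le CT^2$. By (3.12) and (3.20), $cL\le\tau H+C\gamma^2L$. Thus $L\le C\tau H$, and $J$ is not empty.

We can therefore shrink $p$ until $\max|\theta_i|=1$, which shows that $\Delta\ge N/(4A^2)$. By (3.20), $NA^{-4}\le CL$. Hence $0<H\le CL\le C\tau H$, which is impossible for small $\gamma$. ∎

## Appendix

**Assertion A1** (Joag-Dev and Proschan, 1983). Let $(X_i)$ be a multinomial vector, or a uniform random permutation of a fixed real vector. Then $(X_i)$ is negatively associated. In particular, if the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then $E\prod f_i(X_i)\le\prod Ef_i(X_i)$, and $\mathrm{Cov}(f_i(X_i),f_j(X_j))\le0$ for $i\ne j$.

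**Assertion A2** (the Chernoff and Rosenthal inequalities). If $\eta$ is binomial with mean $\mu>0$, then

$$P\{D_\mu(\eta)\ge x\}\le2e^{-x}\quad(x\ge0),\qquad \|\eta-\mu\|_{10}\le C\max(\mu^{1/2},\mu^{1/10}).$$

**Assertion A3** (Diakonikolas et al., 2018, Theorem 3). There is an absolute constant $C$ with the following property. If $m\ge C\varepsilon^{-2}(\sqrt{NL}+L)$, then a test on $m$ observations which rejects for large values of $\sum|\eta_i-m/N|$ has size at most $e^{-L}$, and has power at least $1-e^{-L}$ at every $p$ with $\frac12\sum|p_i-1/N|\ge\varepsilon$.
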